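# Unshared yet informative: Sharp lower bounds for confounding strength using trial-only covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial can certify that an observational study is confounded by at least a certain amount. Trials usually record baseline covariates that the observational study lacks, and existing lower bounds discard them. We show that these covariates can raise the bound by an arbitrarily large factor, although nothing is observed about their association with treatment choice. First, we derive the sharp lower bound for arbitrary covariates and outcomes. Then, we show that the largest possible gain is the reciprocal of a Cheeger constant of the trial, exactly for balanced treatment and to first order otherwise. For a Gaussian prognostic score that explains a fraction $R^2$ of the outcome variance, this factor equals $\pi/\arccos(2R^2-1)$. Finally, we give an asymptotically valid test that is consistent against every strength below the sharp bound.

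## 1 Introduction

Once a treatment is approved, much of the evidence about it comes from registries and insurance claims. De Bartolomeis et al. [1] proposed to audit such data with a randomized trial. They find the smallest confounding strength at which the observational sensitivity interval contains the trial's average treatment effect. This gives a lower bound on the true strength.

The audit uses only covariates that the two studies share. In the Women's Health Initiative analysis of [1], for instance, the others are dropped during preprocessing. Yet a trial often records the best predictors of the outcome, such as laboratory values or a baseline measurement of the endpoint. We therefore ask: *can covariates recorded only in the trial reveal more confounding in the observational study, and how much more?*

One might expect that they cannot. We can neither adjust for them nor see how they influence prescribing, and for either arm on its own they are useless. However, they link the two arms. The two studies together identify how much more the treated patients benefit than the untreated ones would have. A prognostic covariate shows that individual effects cannot vary much, so a given difference in benefit requires stronger selection. Our contributions are the following.

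- In Section 3.1, we derive the sharp lower bound on confounding strength with trial-only covariates (Theorem 1).
- In Section 3.2, we determine how far it can exceed the best bound that ignores them (Theorem 2). We compute this factor for all Gaussian trials (Theorem 3).
- In Sections 3.3 and 3.4, we construct a test and a lower confidence bound.
- In Section 4, we give examples where the new bound equals the true strength, while every bound that ignores these covariates is arbitrarily close to one.

### 1.1 Related work

Trials have been used to test for confounding [3] and to bound its strength [1] or the resulting subgroup bias [2] from below. Fawkes et al. [4] show that certifying a small bias is hard. These works compare the studies on shared covariates. Covariates missing from one source have mainly been studied as an obstacle to generalization [5].

Two recent papers are closest to ours. Olivas-Martinez and Tchetgen Tchetgen [6] derive restrictions that the marginal sensitivity model places on outcome densities across instrument strata, one potential outcome at a time. Treating the trial as an unconfounded stratum gives the benchmark $\Gamma_\varnothing$ that we improve on. For binary outcomes, Qi and Xiong [7, Eq. (7)] compute the values of $\mathbb P(Y(0)=Y(1)=1)$ that a confounded study permits. Covariates are known to restrict this probability too [8], and combining the two facts gives the binary case of Theorem 1 within a stratum. To our knowledge, trial-only covariates have not been used to bound confounding strength, and Theorems 2 and 3 have no earlier counterpart.

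Our tools are classical. Theorem 1 is a flow feasibility argument in the tradition of Gale [9] and Strassen [10], followed by the gluing step of Fine [11]. The duality between flows and Cheeger constants appears in Strang [12]. Theorem 3 uses Borell's inequality [13]. Our test learns a dual certificate on separate data, as in [14, 15].

There is also a connection with Bell inequalities. For finite alphabets and unrestricted confounding, our inequalities become the Clauser–Horne inequalities for the cycle $T,Y(0),Z,Y(1)$. Pironio [16, Conjecture 2] conjectured that they are complete. A recent preprint [17, Section 7] describes the facets of a family of scenarios containing this one, so we claim no priority for that case.

## 2 Setting and notation

In the observational study (os), the full data are $(X,U,Y(0),Y(1),T)$ and we observe $(X,T,Y)$, where $Y=Y(T)$. As in [1], the treatment $T\in\{0,1\}$ is independent of the potential outcomes given the covariates $X$ and the hidden confounder $U$. We write $e(X)$ and $e(X,U)$ for the conditional probabilities of treatment, and assume $0<e(X)<1$.

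In the randomized trial (rct), we observe $(X,Z,T,Y)$, where $Z$ contains the trial-only baseline covariates. Outcomes are real, and the other variables take values in standard Borel spaces. We make three assumptions.

**Assumption 1 (Transportability).** The conditional law of $(Y(0),Y(1))$ given $X$ is the same in both studies, $\mathbb P^{\rm rct}_X$-almost surely.

This is ignorability of study selection. It is stronger than the equality of conditional average effects assumed in [1]. It follows from their factorization whenever $U$ has the same law given $X$ in both studies, as in their synthetic experiments. It does not mention $Z$.

**Assumption 2 (Internal validity).** In the trial, $T$ is independent of $(X,Z,Y(0),Y(1))$, and $\pi_t:=\mathbb P^{\rm rct}(T=t)>0$ for $t=0,1$.

**Assumption 3 (Support inclusion).** The law $\mathbb P^{\rm rct}_X$ has a density $w$ with respect to $\mathbb P^{\rm os}_X$.

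### 2.1 Sensitivity analysis

For $\Gamma\ge1$ and $v\in[0,1]$, let
$$
\ell_\Gamma(v)=\frac{v}{v+\Gamma(1-v)},\qquad u_\Gamma(v)=\frac{\Gamma v}{\Gamma v+1-v}.
$$
We abbreviate $\ell=\ell_\Gamma(e(X))$ and $u=u_\Gamma(e(X))$. The marginal sensitivity model [18] is the hypothesis
$$
H_0(\Gamma):\quad \ell\le e(X,U)\le u\quad\text{almost surely}.
$$
The true confounding strength $\Gamma^\star$ is the least $\Gamma$ for which it holds.

**Definition 1 (Sharp lower bounds).** A value $\Gamma$ is *compatible* if some pair of full distributions satisfies Assumptions 1–3 and $H_0(\Gamma)$ and reproduces both observed laws. Let $\Gamma_Z$ be the infimum of the compatible values, with $\inf\emptyset=\infty$. Let $\Gamma_\varnothing$ be the same quantity after $Z$ is deleted from the trial.

The bound of [1] estimates $\Gamma_{\rm ATE}$, the least $\Gamma$ whose sensitivity interval contains the trial's average effect. By their Lemma 1 and the definitions,
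$$
\Gamma_{\rm ATE}\le\Gamma_\varnothing\le\Gamma_Z\le\Gamma^\star .
$$

The benchmark $\Gamma_\varnothing$ has a simple form. By Bayes' rule, the two studies identify
$$
p_t(x,y):=\mathbb P^{\rm os}(T=1\mid X=x,\,Y(t)=y)
$$
on the trial population. Then $\Gamma_\varnothing$ is the least $\Gamma$ such that both $p_0$ and $p_1$ lie in $[\ell,u]$. This is essentially the sharpness construction of Dorn and Guo [19], and we recover it in Appendix A.1.

## 3 Methodology

Choose measurable sets $S=(S_0,S_1)$ of pairs $(x,y)$, and call a patient a *success* if $(X,Y)\in S_T$. The success rates in the two studies are
$$
o(X)=\mathbb P^{\rm os}\big((X,Y)\in S_T\mid X\big),\qquad
m_t=\mathbb P^{\rm rct}\big((X,Y)\in S_t\mid X,Z,T=t\big).
$$
Define
$$
V_\Gamma(S)=\mathbb E^{\rm rct}\big[o(X)-u\,m_1-(1-\ell)\,m_0+(u-\ell)(m_0+m_1-1)_+\big].\tag{1}
$$
Our starting point is that the trial limits the success rate that a confounded prescriber can achieve.

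**Lemma 1.** *Under Assumptions 1–3 and $H_0(\Gamma)$, we have $V_\Gamma(S)\le0$ for every $S$.*

*Proof.* Let $I_t=\mathbf 1\{(X,Y(t))\in S_t\}$. Checking the four values of $(I_0,I_1)$ gives
$$
o(X)=\mathbb E^{\rm os}\big[e(X,U)I_1+(1-e(X,U))I_0\mid X\big]\le \mathbb E^{\rm os}\big[uI_1+(1-\ell)I_0-(u-\ell)I_0I_1\mid X\big].
$$
By Assumption 1, the right side can be computed in the trial. There $\mathbb E[I_t\mid X,Z]=m_t$, and hence $\mathbb E[I_0I_1\mid X,Z]\ge(m_0+m_1-1)_+$. ∎

The covariates $Z$ affect (1) only through its last term, which is convex in $(m_0,m_1)$. By Jensen's inequality, recording more of them can only increase $V_\Gamma(S)$.

### 3.1 The sharp lower bound

These inequalities capture everything that the two studies say about $\Gamma$.

**Theorem 1 (Sharpness).** *Consider any observed laws such that $T$ is independent of $(X,Z)$ in the trial, $\pi_0,\pi_1>0$, $0<e(X)<1$, and Assumption 3 holds. Then $\Gamma\in[1,\infty)$ is compatible if and only if $V_\Gamma(S)\le0$ for all $S$. In that case, one can take $U=(Z,A)$ with $A$ binary.*

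The proof is in Appendix A.1. Since $V_\Gamma(S)$ is continuous in $\Gamma$, a finite $\Gamma_Z$ is itself compatible. It is therefore the true strength of some model that generates the same data. Consequently, a lower confidence bound that is asymptotically valid at level $\alpha$ under every model exceeds $\Gamma_Z$ with probability at most $\alpha+o(1)$. If the bound ignores $Z$, the same holds for $\Gamma_\varnothing$.

### 3.2 The value of trial-only covariates

We now compare $\Gamma_Z$ with $\Gamma_\varnothing$ within one stratum. Thus $X$ is constant, and we assume that neither arm has a constant outcome. We measure strength on the scale
$$
\theta(\Gamma)=\frac{\Gamma-1}{\Gamma+1}=\tanh\big(\tfrac12\log\Gamma\big).
$$
For sets $S$, let $q_t=\mathbb E\,m_t$, $\bar q_t=\min(q_t,1-q_t)$, and
$$
D(S)=1-\mathbb E\,|m_0+m_1-1|.
$$
Among joint laws consistent with the trial, $D(S)$ is the largest probability that a patient succeeds under exactly one treatment.

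**Definition 2 (Cheeger constant).** The Cheeger constant of the trial is
$$
h=\inf_{S:\ \bar q_0+\bar q_1>0}\ \frac{D(S)}{\bar q_0+\bar q_1}\in[0,1].
$$

It is small when $Z$ predicts a sizeable event well in both arms.

**Theorem 2 (Largest gain).** *Fix a trial with $h>0$ and a number $e\in(0,1)$. The suprema below range over observational laws with $\mathbb P^{\rm os}(T=1)=e$, $\Gamma_\varnothing>1$ and $\Gamma_Z<\infty$.*

*(i) If $e=1/2$, then*
$$
\sup\ \frac{\theta(\Gamma_Z)}{\theta(\Gamma_\varnothing)}=\frac1h .
$$
*If moreover the infimum defining $h$ is attained, then for every $\Gamma>1$ there is a study with $\Gamma^\star=\Gamma_Z=\Gamma$ and $\theta(\Gamma_\varnothing)=h\,\theta(\Gamma)$.*

*(ii) For every $e$,*
$$
\lim_{\gamma\downarrow1}\ \sup_{\Gamma_\varnothing\le\gamma}\ \frac{\log\Gamma_Z}{\log\Gamma_\varnothing}=\frac1h .
$$

*(iii) If the outcome laws are atomless, then $h=1$ if and only if $Z$ is independent of $Y$ in both arms.*

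We prove this in Appendix A.2. The constant depends on the trial alone, so the potential value of its covariates is determined before any observational data exist. By part (iii), for a continuous outcome, any dependence on $Z$ makes $h<1$.

For Gaussian trials, the infimum over all measurable sets has a closed form.

**Theorem 3 (Gaussian trials).** *Suppose that in arm $t$,*
$$
Y\mid Z\sim\mathcal N(\beta_tW_t,\sigma_t^2),\qquad \beta_t\ge0,\quad\sigma_t>0,\quad \beta_t^2+\sigma_t^2=1,
$$
*where the scores $W_0,W_1$ are functions of $Z$ and are jointly standard Gaussian with correlation $\rho$. Then*
$$
h=\frac1\pi\arccos\big(\beta_0\beta_1|\rho|-\sigma_0\sigma_1\big),
$$
*and the infimum is attained by splitting both outcomes at their medians.*

The proof is in Appendix A.3. Since $h$ is invariant under strictly monotone transformations of either outcome, the formula also covers bounded outcomes with a Gaussian copula. If one common score explains a fraction $R^2$ of the variance in both arms, then
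$$
\frac1h=\frac{\pi}{\arccos(2R^2-1)}.\tag{2}
$$
Thus $R^2=1/2$ can double the certified value of $\theta$, and $R^2=3/4$ can triple it.

### 3.3 A statistical test for $H_0(\Gamma)$

We return to general $X$. To avoid estimating $m_t$, we add a set $B$ of pairs $(x,z)$ and call $(S,B)$ a *cut*. Let $I=\mathbf 1\{(X,Y)\in S_T\}$. For a trial patient, define
$$
M_t=\frac{\mathbf 1\{T=t\}\,I}{\pi_t},\qquad L=\mathbf 1_B(X,Z)\,(M_0+M_1-1),
$$
$$
\psi(v)=M_0+u_\Gamma(v)(M_1-L)-\ell_\Gamma(v)(M_0-L).
$$
Then
$$
V_\Gamma(S,B):=\mathbb E^{\rm rct}\big[o(X)-\psi(e(X))\big]\le V_\Gamma(S),
$$
with equality for $B=\{m_0+m_1>1\}$. A poorly chosen cut therefore costs power but not validity.

> **Algorithm 1: Test with trial-only covariates**
>
> 1. **Input:** a strength $\Gamma$, a level $\alpha<1/2$, a constant $\kappa>0$, independent i.i.d. test samples of sizes $n_{\rm rct}$ and $n_{\rm os}$, and separate training data. Set $n=\min(n_{\rm rct},n_{\rm os})$.
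> 2. On the training data, choose a cut $(S,B)$. Fit estimates $\hat e,\hat o\in[0,1]$ and $\hat w$, and an estimate $\hat d$ of $d(x)=\mathbb E^{\rm rct}[\psi'(\hat e(x))\mid X=x]$.
> 3. On the test samples, compute
> $$\hat V=\hat{\mathbb E}^{\rm rct}\big[\hat o(X)-\psi(\hat e(X))\big]+\hat{\mathbb E}^{\rm os}\big[\hat w(X)\{I-\hat o(X)-\hat d(X)(T-\hat e(X))\}\big].$$
> 4. Let $\hat s^2_{\rm rct}$ and $\hat s^2_{\rm os}$ be the sample variances of the two integrands. Set $\hat\sigma^2=\max\{\hat s^2_{\rm rct}/n_{\rm rct}+\hat s^2_{\rm os}/n_{\rm os},\ \kappa/n\}$.
> 5. **Output:** reject if $\hat V>z_{1-\alpha}\hat\sigma$, where $z_{1-\alpha}$ is the standard normal quantile.

**Choosing the cut.** Any learner may be used in step 2. The following *sieve rule* shows that a consistent one exists. Enumerate the cuts whose sets lie in fixed countable algebras generating the Borel sets. Fit $\hat e$ and $\hat w$ on one training fold. On a second fold, with at least a constant multiple of $n$ patients from each study, maximize $\hat{\mathbb E}^{\rm os}[\hat wI]-\hat{\mathbb E}^{\rm rct}[\psi(\hat e)]$ over the first $n$ cuts.

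**Proposition 1 (Validity and consistency).** *Let Assumptions 1–3 hold, and let $w,\hat w,\hat d$ be bounded by a constant. With norms in $L^2(\mathbb P^{\rm os}_X)$, suppose that as $n\to\infty$,*
$$
\varepsilon_n:=\|\hat w-w\|\big(\|\hat o-o\|+\|\hat e-e\|\big)+\|\hat d-d\|\,\|\hat e-e\|=o_{\mathbb P}(n^{-1/2}).
$$

*(i) If $\Gamma\ge\Gamma_Z$, and in particular under $H_0(\Gamma)$, the test rejects with probability at most $\alpha+o(1)$, however the cut is chosen.*

*(ii) If $\Gamma<\Gamma_Z$, the estimates $\hat e$ and $\hat w$ are $L^2$-consistent, and the sieve rule is used, the test rejects with probability tending to one.*

The proof is in Appendix A.4. The rate condition holds when all four errors are $o_{\mathbb P}(n^{-1/4})$. It also holds for arbitrary bounded $\hat w$ and $\hat d$ when a large registry estimates $e$ and $o$ with error $o_{\mathbb P}(n^{-1/2})$. Validity requires no model for the outcome given $Z$.

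### 3.4 A lower confidence bound

Fix a finite grid of strengths. Let $\hat\Gamma_Z$ be the largest grid value that is rejected together with all smaller grid values, and set $\hat\Gamma_Z=1$ if there is none.

**Proposition 2.** *If the standing conditions of Proposition 1 hold at each grid value, then*
$$
\mathbb P(\hat\Gamma_Z\le\Gamma_Z\le\Gamma^\star)\ge1-\alpha-o(1).
$$
*If also $\hat e,\hat w$ are consistent and the sieve rule is used, then with probability tending to one, $\hat\Gamma_Z$ is at least every grid value below $\Gamma_Z$.*

*Proof.* The event $\hat\Gamma_Z>\Gamma_Z$ requires rejection at the smallest grid value above $\Gamma_Z$, so part (i) gives the first claim. The second follows from part (ii) and a union bound. ∎

## 4 Synthetic examples

The following are exact population calculations with constant $X$.

**A persistent baseline status.** Let $Z\sim\mathrm{Bernoulli}(1/2)$ and $Y(0)=Z$. Treatment flips the status independently with probability $\delta\in(0,1/2)$. Fix $g\in(0,1)$, put $g'=g\delta/(1-\delta)$, and assign treatment as follows.

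| $U=(Y(0),Y(1))$ | $(0,1)$ | $(1,0)$ | $(1,1)$ | $(0,0)$ |
|---|---|---|---|---|
| $2e(U)$ | $1+g$ | $1-g$ | $1+g'$ | $1-g'$ |

Then $e=1/2$ and $\theta(\Gamma^\star)=g$. The true average effect is zero, but the observational study reports $\delta g$. Write $\eta=2\delta g$.

- For $\Gamma\le(1+\eta)/(1-\eta)$, the lower end of the sensitivity interval is $\{\eta-(1-\eta)\Gamma+1/\Gamma\}/4$. Hence $\Gamma_{\rm ATE}=1/(1-\eta)$.
- We have $p_0\equiv1/2$ and $p_1=(1\pm\eta)/2$. Hence $\Gamma_\varnothing=(1+\eta)/(1-\eta)$.
- For $S_0=S_1=\{1\}$, we have $V_\Gamma(S)=\delta\{g-\theta(\Gamma)\}/2$. Hence $\Gamma_Z=\Gamma^\star$.

With $\delta=0.1$ and $\Gamma^\star=5$, this gives
$$
\Gamma_{\rm ATE}=15/13\approx1.15,\qquad\Gamma_\varnothing=17/13\approx1.31,\qquad\Gamma_Z=5 .
$$
As $\delta\to0$, the first two bounds tend to one and the third stays exact. The example also shows that $U=(Y(0),Y(1))$ alone does not make $\Gamma_{\rm ATE}$ tight. The extremality condition in [1, Appendix A.3] is needed as well.

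**A Gaussian prognostic score.** By (2), the studies of Theorem 2(i) give the following values.

| $R^2$ | Gain $1/h$ | $\Gamma_\varnothing$ when $\Gamma_Z=\Gamma^\star=5$ | $\Gamma_\varnothing$ as $\Gamma_Z=\Gamma^\star\to\infty$ |
|---|---|---|---|
| $1/4$ | $3/2$ | $13/5$ | $5$ |
| $1/2$ | $2$ | $2$ | $3$ |
| $3/4$ | $3$ | $11/7$ | $2$ |

In these extremal studies, the biases of the two arms cancel in the average effect. A gain also occurs when they do not. Take $p_0\equiv1/2$ and $p_1(y)=\{1+\eta\,\mathrm{sign}(y)\}/2$ with $0<\eta<h$, so that only the treated arm is biased. The median split gives $\theta(\Gamma_Z)\ge\theta(\Gamma_\varnothing)/(2h)$, a strict improvement whenever $R^2>1/2$.

**Rare binary endpoints.** For a binary outcome with risks $m_t=\mathbb P(Y(t)=1\mid Z)$, enumerating the sets gives
$$
h=\min\Big\{1,\ \frac{1-\mathbb E|m_0+m_1-1|}{\bar q_0+\bar q_1},\ \frac{1-\mathbb E|m_1-m_0|}{\bar q_0+\bar q_1}\Big\}.
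$$
If all risks are at most $1/3$, then $h=1$. Trial-only covariates are therefore mainly useful for continuous or common endpoints.

## 5 Discussion and future work

The gain relies on transporting the joint law of the potential outcomes. If only conditional average effects transport, $Z$ places no further restriction on the observational study. The gain also relies on defining $\Gamma^\star$ through one confounder common to both arms, as in [1]. If the sensitivity model is imposed on each potential outcome separately, its parameter on the trial population is $\Gamma_\varnothing$. Finally, $1/h$ is the largest gain over observational studies. A particular study may gain nothing, and we have not evaluated the method on real data.

Several questions remain open. First, the sieve rule is consistent but not designed to be efficient, and the best rate for learning the cut is unknown. Second, our proof uses the fact that there are two arms and does not directly extend to more. Third, it would be useful to bound the confounding that would remain if $Z$ were collected in the observational study, since this would indicate which covariates are worth collecting.

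## Appendix A: Remaining proofs

### A.1 Proof of Theorem 1

Necessity is Lemma 1. For sufficiency, assume that $V_\Gamma(S)\le0$ for all $S$. Let $Q_t$ be the law of $(X,Z,Y)$ in trial arm $t$. The two laws have the same $(X,Z)$-marginal. Define
$$
O_t(dx,dy)=\mathbb P^{\rm rct}_X(dx)\,\mathbb P^{\rm os}(T=t,\,Y\in dy\mid X=x).
$$
The masses of $O_0$ and $O_1$ sum to one.

**Step 1: Finding treatment probabilities.** Let $\mathcal K$ be the set of pairs $(a_0,a_1)\in L^\infty(Q_0)\times L^\infty(Q_1)$ with $\ell\le a_t\le u$. It is convex and weak-* compact. Using subscripts for marginals, define
$$
\Phi(a_0,a_1)=\Big(\big((1-a_0)Q_0\big)_{XY},\ (a_1Q_1)_{XY},\ (a_0Q_0-a_1Q_1)_{XZ}\Big).
$$
We claim that $(O_0,O_1,0)\in\Phi(\mathcal K)$.

Give finite signed measures the topology generated by integration against bounded measurable functions. The map $\Phi$ is affine and continuous, so $\Phi(\mathcal K)$ is convex and compact. If the claim fails, the Hahn–Banach theorem gives bounded measurable $f_0(x,y)$, $f_1(x,y)$ and $g(x,z)$ such that
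$$
O_0[f_0]+O_1[f_1]>\sup_{\mathcal K}\big\{Q_0[f_0+a_0(g-f_0)]+Q_1[a_1(f_1-g)]\big\}.
$$
Taking the supremum pointwise, we obtain
$$
O_0[f_0]+O_1[f_1]>Q_0\big[f_0+u(g-f_0)_+-\ell(f_0-g)_+\big]+Q_1\big[u(f_1-g)_+-\ell(g-f_1)_+\big].\tag{3}
$$

Adding one constant to $f_0$, $f_1$ and $g$ adds that constant to both sides. We may therefore take all three nonnegative. For $a,b\ge0$,
$$
a=\int_0^\infty\mathbf 1\{a>s\}\,ds,\qquad (a-b)_+=\int_0^\infty\big(\mathbf 1\{a>s\}-\mathbf 1\{b>s\}\big)_+\,ds.
$$
By Fubini's theorem, there is an $s$ such that (3) holds for the indicators of $S_t=\{f_t>s\}$ and $B=\{g>s\}$. For indicators, (3) reads
$$
\mathbb E^{\rm rct}[o(X)]>\mathbb E^{\rm rct}\big[um_1+(1-\ell)m_0-(u-\ell)\mathbf 1_B\cdot(m_0+m_1-1)\big].
$$
This implies $V_\Gamma(S)>0$, a contradiction.

**Step 2: Building the full distributions.** Take $(a_0,a_1)\in\mathcal K$ with $\Phi(a_0,a_1)=(O_0,O_1,0)$. Extend $Q_t$ by a binary variable $A$ with
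$$
\mathbb P(A=1\mid X,Z,Y)=\frac{a_t-\ell}{u-\ell},
$$
where we set $A=0$ if $\Gamma=1$. The third coordinate of $\Phi$ vanishes, so $(X,Z,A)$ has the same law in both extensions.

Draw $(X,Z,A)$ from this law. Given it, draw $Y(0)$ and $Y(1)$ independently from their conditional laws in the two extensions. Call the resulting distribution $G$. Adding a randomized treatment to $G$ reproduces the trial.

For the observational study, draw $X\sim\mathbb P^{\rm os}_X$. If $w(X)>0$, draw $U=(Z,A)$ and the potential outcomes from $G(\cdot\mid X)$, and treat with probability $\ell+(u-\ell)A$. Then $\mathbb P(T=1\mid X,Z,Y(t))=a_t$. The first two coordinates of $\Phi$ show that $(T,Y)$ has the required law given $X$. In particular, the propensity score is $e(X)$.

If $w(X)=0$, take $U$ constant. Draw each $Y(t)$ from $\mathbb P^{\rm os}(Y\in\cdot\mid X,T=t)$, and independently treat with probability $e(X)$. Assumptions 1–3 and $H_0(\Gamma)$ now hold. ∎

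When $Z$ is constant, the first two coordinates of $\Phi$ force $a_t=p_t$. The third then vanishes automatically, because both terms equal $e\,\mathbb P^{\rm rct}_X$. This proves the formula for $\Gamma_\varnothing$ in Section 2.1.

### A.2 Proof of Theorem 2

Given the trial, an observational law is specified by functions $p_0,p_1$ with values in $[0,1]$ and $\mathbb E\,p_t(Y(t))=e$. Put $I_t=\mathbf 1\{Y(t)\in S_t\}$ and
$$
N=\mathbb E[(p_1-e)I_1]-\mathbb E[(p_0-e)I_0],\qquad J=\mathbb E(m_0+m_1-1)_+ .
$$
Then $o=eq_1+(1-e)q_0+N$, $J\le\min(q_0,q_1)$ and $D=q_0+q_1-2J$. Substituting in (1) gives
$$
V_\Gamma(S)=N-(u-e)(q_1-J)-(e-\ell)(q_0-J).
$$
Let $b^-(\Gamma)$ and $b^+(\Gamma)$ be the smaller and the larger of
$$
u-e=\frac{e(1-e)(\Gamma-1)}{e\Gamma+1-e}\qquad\text{and}\qquad e-\ell=\frac{e(1-e)(\Gamma-1)}{e+(1-e)\Gamma}.
$$
It follows that
$$
N-b^+(\Gamma)D\le V_\Gamma(S)\le N-b^-(\Gamma)D.\tag{4}
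$$
Both $b^\pm$ are continuous and strictly increasing, and $b^\pm(\Gamma)\sim e(1-e)\log\Gamma$ as $\Gamma\downarrow1$. If $e=1/2$, both equal $\theta(\Gamma)/2$.

**Upper bounds.** The function $p_t-e$ has mean zero and is bounded in absolute value by $b^+(\Gamma_\varnothing)$. Integrating over $S_t$ or its complement, whichever is smaller, gives
$$
N\le b^+(\Gamma_\varnothing)(\bar q_0+\bar q_1)\le b^+(\Gamma_\varnothing)D/h.
$$
By (4) and Theorem 1,
$$
h\,b^-(\Gamma)\ge b^+(\Gamma_\varnothing)\quad\Longrightarrow\quad\Gamma_Z\le\Gamma.\tag{5}
$$
This gives the upper bounds in (i) and (ii). In (i), the remaining case $\theta(\Gamma_\varnothing)\ge h$ is immediate because $\theta<1$.

**Lower bounds.** Fix $S$ with $\bar q_0+\bar q_1>0$, and let
$$
v_t=\frac{I_t-q_t}{\max(q_t,1-q_t)}.
$$
Then $\mathbb E\,v_t=0$, $|v_t|\le1$ and $\mathbb E[v_tI_t]=\bar q_t$. Moreover, $\operatorname{ess\,sup}|v_t|=1$ whenever $\bar q_t>0$.

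For small $\epsilon>0$, take $p_1=e+\epsilon v_1$ and $p_0=e-\epsilon v_0$. This law has $\Gamma_\varnothing>1$ and $b^-(\Gamma_\varnothing)\le\epsilon$. By (5), $\Gamma_Z$ is finite and tends to one as $\epsilon\to0$. Since $\Gamma_Z$ is compatible, (4) gives $b^+(\Gamma_Z)D\ge N=\epsilon(\bar q_0+\bar q_1)$. Hence
$$
\frac{b^+(\Gamma_Z)}{b^-(\Gamma_\varnothing)}\ge\frac{\bar q_0+\bar q_1}{D(S)}.\tag{6}
$$
Letting $\epsilon\to0$ and then optimizing over $S$ gives the lower bounds in (i) and (ii).

Now suppose that $e=1/2$ and that $S$ attains $h$. Choose $\epsilon=h\theta(\Gamma)/2$. Then $\theta(\Gamma_\varnothing)=h\theta(\Gamma)$, and (5) and (6) give $\Gamma_Z=\Gamma$. Theorem 1 supplies a model whose true strength is $\Gamma$.

**Part (iii).** If $Z$ is independent of $Y$ in both arms, then $D=\min(q_0+q_1,\,2-q_0-q_1)\ge\bar q_0+\bar q_1$, so $h=1$.

Conversely, let $h=1$ and take any sets with $q_0=q_1=1/2$. Then $D=1$, so $m_0+m_1=1$ almost surely. Replacing $S_0$ by its complement gives $m_0=m_1$. Thus $m_t=1/2$ for every set $S_t$ of probability $1/2$.

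Fix a set $B$ of values of $Z$, and let $k(y)=\mathbb P(Z\in B\mid Y(t)=y)-\mathbb P(Z\in B)$. By the previous paragraph, $k$ integrates to zero over every set of probability $1/2$. Let $c$ be a median of $k(Y(t))$. Since the outcome law is atomless, there is a set of probability $1/2$ with $k\ge c$ on it and $k\le c$ off it. Subtracting the two integrals gives $\mathbb E|k-c|=0$. As $k$ has mean zero, it vanishes. The set $B$ was arbitrary, so $Z$ and $Y(t)$ are independent. ∎

### A.3 Proof of Theorem 3

Let $\nu$ be the standard Gaussian measure on $\mathbb R$. We use the following result.

**Borell's inequality [13].** *Let $(G,G')$ be jointly standard Gaussian with correlation in $[0,1]$. Let $E,E'$ be Borel sets, and let $H,H'$ be upper half-lines with $\nu(H)=\nu(E)$ and $\nu(H')=\nu(E')$. Then $\mathbb P(G\in E,\,G'\in E')\le\mathbb P(G\in H,\,G'\in H')$.*

Changing the signs of $Y(0)$ and $W_0$ preserves $h$, so we may assume $\rho\ge0$. Put $\omega=\arccos(\beta_0\beta_1\rho-\sigma_0\sigma_1)$. Fix $S$, and let $H_t$ be the upper half-line of measure $q_t$. With $\xi$ an independent standard Gaussian variable, define
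$$
F_t(x)=\mathbb P(\beta_tx+\sigma_t\xi\in S_t),\qquad G_t(x)=\mathbb P(\beta_tx+\sigma_t\xi\in H_t).
$$
Thus $m_t=F_t(W_t)$. Below, functions indexed by $t$ are evaluated at $W_t$ inside expectations. Let $F_t^*$ be the nondecreasing rearrangement of $F_t$ under $\nu$. Since $D=q_0+q_1-2J$, we first bound $J$ from above.

**Step 1: Rearranging the scores.** For $a,b\in[0,1]$,
$$
(a+b-1)_+=\int_0^1\mathbf 1\{a>s\}\,\mathbf 1\{b>1-s\}\,ds.
$$
Applying Borell's inequality to $(W_0,W_1)$ for each $s$ gives $J\le\mathbb E(F_0^*+F_1^*-1)_+$.

**Step 2: Rearranging the outcomes.** Let $H$ be an upper half-line. Choose a superlevel set $E$ of $F_t$, splitting ties if necessary, with $\nu(E)=\nu(H)$. Borell's inequality for $(W_t,Y(t))$ gives
$$
\int_HF_t^*\,d\nu=\mathbb P(W_t\in E,\,Y(t)\in S_t)\le\mathbb P(W_t\in H,\,Y(t)\in H_t)=\int_HG_t\,d\nu.
$$
Therefore $\int kF_t^*\,d\nu\le\int kG_t\,d\nu$ for every bounded, nonnegative, nondecreasing $k$.

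The set $C=\{(x_0,x_1):F_0^*(x_0)+F_1^*(x_1)>1\}$ is increasing in both coordinates. Since $\rho\ge0$, the function $k_t(x)=\mathbb P((W_0,W_1)\in C\mid W_t=x)$ is nondecreasing. Applying the previous inequality with $k_0$ and $k_1$, we obtain
$$
J\le\mathbb E\big[\mathbf 1_C\cdot(F_0^*+F_1^*-1)\big]\le\mathbb E\big[\mathbf 1_C\cdot(G_0+G_1-1)\big]\le\mathbb E(G_0+G_1-1)_+ .
$$

**Step 3: Passing to the plane.** Let $\xi_0=\beta_0W_0-\sigma_0\xi$ and $\xi_1=\beta_1W_1+\sigma_1\xi$. Given the scores, the events $\{\xi_0\in H_0\}$ and $\{\xi_1\in H_1\}$ are oppositely oriented half-lines in $\xi$. Their intersection therefore has conditional probability $(G_0+G_1-1)_+$. It follows that
$$
D(S)\ge\mathbb P\big(\{\xi_0\in H_0\}\,\triangle\,\{\xi_1\in H_1\}\big),\tag{7}
$$
with equality if $S_t=H_t$. The pair $(\xi_0,\xi_1)$ is standard Gaussian with correlation $\cos\omega$. So the right side of (7) is the standard Gaussian measure in $\mathbb R^2$ of the symmetric difference of two half-planes whose inner normals make the angle $\omega$.

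**Step 4: Conditioning on the radius.** On a circle about the origin, half-plane $t$ is an arc $C_t$ centered at its normal, with half-angle $\varphi_t\in[0,\pi]$. If $q_t\le1/2$, then $\varphi_t\le\pi/2$ at every radius. Otherwise $\varphi_t\ge\pi/2$ at every radius. Hence, with $\bar\varphi_t=\min(\varphi_t,\pi-\varphi_t)$, we have $\bar q_t=\mathbb E\,\bar\varphi_t/\pi$.

Put $s=\bar\varphi_0+\bar\varphi_1\le\pi$. There are three cases for the angular length of $C_0\triangle C_1$.

- If the arcs are disjoint, it is $2\varphi_0+2\varphi_1\ge2s$.
- If they cover the circle, it is $2(\pi-\varphi_0)+2(\pi-\varphi_1)\ge2s$.
- Otherwise, cut the circle at a point outside both arcs. They become overlapping intervals. The length is then the distance between their left endpoints plus the distance between their right endpoints. This is at least twice the distance between their centers, and hence at least $2\omega$.

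In every case, the length is at least $2\min(s,\omega)\ge2s\omega/\pi$. Dividing by $2\pi$ and averaging over the radius gives
$$
D(S)\ge\frac\omega\pi(\bar q_0+\bar q_1).
$$
For $S_0=S_1=(0,\infty)$, we have $\bar q_0+\bar q_1=1$, and equality in (7) gives $D(S)=\omega/\pi$. ∎

### A.4 Proof of Proposition 1

Condition on the training data. We write $K$ for constants that do not depend on $n$ or on the cut. Let $\Psi(x,v)=\mathbb E^{\rm rct}[\psi(v)\mid X=x]$. We have
$$
\mathbb E^{\rm rct}[M_t-L\mid X,Z]=(1-\mathbf 1_B)\,m_t+\mathbf 1_B\cdot(1-m_{1-t})\ge0.
$$
The function $u_\Gamma$ is concave and $\ell_\Gamma$ is convex. Hence $\Psi(x,\cdot)$ is concave, with uniformly bounded second derivative.

Taking expectations in the definition of $\hat V$ gives
$$
\mathbb E\hat V=\mathbb E^{\rm rct}\big[o-\Psi(X,\hat e)-d\cdot(e-\hat e)\big]+\mathbb E^{\rm rct}\big[(d-\hat d)(e-\hat e)\big]+\mathbb E^{\rm os}\big[(\hat w-w)\{o-\hat o-\hat d\cdot(e-\hat e)\}\big].
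$$
By the Cauchy–Schwarz inequality, the last two terms are at most $K\varepsilon_n$ in absolute value. Applying concavity and Taylor's theorem to the first term gives
$$
V_\Gamma(S,B)-K\|\hat e-e\|^2-K\varepsilon_n\le\mathbb E\hat V\le V_\Gamma(S,B)+K\varepsilon_n.\tag{8}
$$

**Validity.** If $\Gamma\ge\Gamma_Z$, then $V_\Gamma(S,B)\le0$, so $\mathbb E\hat V\le K\varepsilon_n$. Let $\sigma^2$ be the conditional variance of $\hat V$, and put $\tau^2=\max(\sigma^2,\kappa/n)$. The integrands are uniformly bounded, so $\hat\sigma/\tau\to1$ in probability. By assumption, $\varepsilon_n/\tau\to0$ in probability.

The variable $\hat V-\mathbb E\hat V$ is a sum of independent centered terms, each bounded by $K/n$. Fix $z,\delta>0$. If $\sigma^2\le\delta\kappa/n$, Chebyshev's inequality gives
$$
\mathbb P(\hat V-\mathbb E\hat V>z\tau)\le\delta/z^2.
$$
Otherwise, the Berry–Esseen theorem bounds this probability by $\nu((z,\infty))+K/\sqrt{\delta\kappa n}$. Both bounds are uniform in the training data. Letting $n\to\infty$, then $\delta\downarrow0$, and then $z\uparrow z_{1-\alpha}$ proves (i).

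**Consistency.** If $\Gamma<\Gamma_Z$, Theorem 1 gives a cut with $V_\Gamma(S,B)>0$. This value is continuous under approximation of $S_t$ in the measure $O_t+(Q_t)_{XY}$ and of $B$ in the measure $\mathbb P^{\rm rct}_{XZ}$. A generating algebra approximates every measurable set in any finite measure. Hence some cut in the enumeration has value $2c$ for some $c>0$.

By Hoeffding's inequality and a union bound, the training criterion differs from $V_\Gamma(S,B)$ by at most
$$
K\big(\|\hat w-w\|+\|\hat e-e\|\big)+O_{\mathbb P}\big(\sqrt{\log n/n}\big),
$$
uniformly over the first $n$ cuts. The selected cut thus has value at least $c$ with probability tending to one. By (8), $\hat V\ge c-o_{\mathbb P}(1)$, while $\hat\sigma\to0$. This proves (ii). ∎
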